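# Sharp averaging thresholds for the parallel viscosity subgradient extragradient algorithm: an exact criterion in finite dimensions and a cube-root law in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khonchaliew, Khamdam, Petrot and Plubtieng combine a subgradient extragradient step with a viscosity step that keeps the farthest of the candidates produced by finitely many unaveraged nonexpansive mappings. We show that their strong convergence theorem fails in the plane, and ask how little averaging restores it. For arbitrary averaging weights in $[0,1/2]$, we find a condition that is necessary and sufficient for convergence on all finite-dimensional problems. In infinite dimensions this condition is not sufficient. There we prove strong convergence under a capacity condition. An example with three mappings on $\ell^2$ shows that the capacity condition is exact for power-law schedules alternating runs of weights $1/2$ and $0$. In particular, with viscosity parameters $1/(k+1)$, one step of weight $1/2$ in every $o(k^{1/3})$ iterations suffices in every Hilbert space, whereas gaps of order $k^{1/3}$ do not. In finite dimensions the exact requirement on these gaps is $o(k)$.

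**Keywords:** Equilibrium problems, common fixed points, nonexpansive mapping, parallel viscosity method, Halpern iteration, Hardy's inequality.

**2020 MSC:** 47H09, 47J25, 65K15, 90C33.

## 1. Introduction

Many models in optimization and economics ask for an equilibrium that also satisfies several fixed point constraints. Strongly convergent methods for such problems usually descend from the iteration of Halpern [4],
$$x_{k+1}=\alpha_ku+(1-\alpha_k)Sx_k,$$
where $S$ is a nonexpansive mapping on a real Hilbert space $H$ with a fixed point, and
$$\alpha_k\in(0,1),\qquad \alpha_k\to0,\qquad \sum_k\alpha_k=\infty. \tag{1.1}$$
Wittmann [13] proved convergence for a class of parameters containing $\alpha_k=1/(k+1)$. Suzuki showed that (1.1) suffices when $S$ is averaged with the identity [11], but not in general [12]. Moudafi [10] replaced $u$ by a contraction $h$, and Marino and Xu [9] added a strongly positive operator $A$.

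For several mappings $S_1,\dots,S_M$, one can evaluate all of them in parallel and keep the farthest result, as in Anh and Chung [1]. Aoyama and Iemoto [2] proved strong convergence of
$$\begin{cases} i_k\in\arg\max_i\|S_ix_k-x_k\|,\\ x_{k+1}=\alpha_ku+(1-\alpha_k)\big(\kappa_kx_k+(1-\kappa_k)S_{i_k}x_k\big),\end{cases}$$
with weights $\kappa_k$ bounded away from $0$ and $1$. The method of Xie, Cai and Tan [14], for an equilibrium problem and one mapping, also uses such weights.

In 2024, Khonchaliew et al. [7] removed the weights. From an inertial point $w_k$ and its subgradient extragradient update $z_k$, they compute
$$\begin{cases}u_k^i=\alpha_k\gamma h(w_k)+(I-\alpha_kA)S_iz_k,\quad i=1,\dots,M,\\ x_{k+1}=\text{the point }u_k^i\text{ farthest from }w_k.\end{cases} \tag{1.2}$$
Their Theorem 3.5 asserts strong convergence under (1.1). At (3.21), its proof infers $\|x_k-x_{k-1}\|\to0$ from $\theta_k\|x_k-x_{k-1}\|\to0$, although the inertial parameter $\theta_k$ may tend to zero. We will see that the assertion fails for every sequence satisfying (1.1).

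In this paper, we determine how closely a convergent method of this form can approach (1.2). We insert weights $\kappa_k\in[0,1/2]$, which may vanish at most iterations, and prove the following.

- In finite dimensions, convergence for all problems is equivalent to a condition (W1) comparing the sums of $\alpha_k$ and $\kappa_k$ over intervals. When (W1) fails, no other rule for selecting a candidate helps.
- In every Hilbert space, a capacity condition (W2) gives strong convergence. It allows the averaged steps to have density zero.
- For power-law schedules with $\kappa_k\in\{0,1/2\}$, condition (W2) is also necessary for convergence on all problems. It is strictly stronger than (W1).

The last statement rests on a construction in $\ell^2$. It uses the idea of turning a vector through a large angle by small steps with little loss of norm, familiar from Hundal [6] and Kopecká and Müller [8]. Here the orbit must also obey the farthest-candidate rule and be almost fixed whenever an averaged step occurs.

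Section 2 collects the tools. Section 3 states the algorithm and proves convergence. Section 4 gives the examples and the resulting thresholds.

## 2. Preliminaries

We write $F(S)$ for the fixed point set of $S$ and $\rightharpoonup$ for weak convergence. The notation $a_j\asymp b_j$ means that $a_j/b_j$ is bounded above and below by positive constants. Intervals are intervals of integers. For a finite set $E\subset\mathbb N$, put $\alpha(E)=\sum_{k\in E}\alpha_k$ and $\kappa(E)=\sum_{k\in E}\kappa_k$. Using (1.1), fix a partition of $\mathbb N$ into consecutive intervals $I_1,I_2,\dots$ with $1\le\alpha(I_n)\le2$.

**Definition 2.1.** For a nonempty finite set $E\subset\mathbb N$, let $\widehat E=[\min E,\max E]$. For $j\in\widehat E$, let $j^E=\min\{k\in E:k\ge j\}$. The *capacity* of $E$ is
$$\operatorname{cap}(E)=\sum_{j\in\widehat E}\frac{\kappa_j}{(j^E-j+1)^2}.$$

**Lemma 2.2** ([3]). *If $S:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

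**Lemma 2.3** (Hardy's inequality [5]). *For $b_1,\dots,b_N\ge0$,*
$$\sum_{n=1}^N\Big(\frac{b_1+\dots+b_n}{n}\Big)^2\le4\sum_{n=1}^Nb_n^2.$$

**Lemma 2.4.** *Let $a_k,b_k\ge0$ and $c>0$ satisfy $a_{k+1}\le(1-c\alpha_k)a_k+b_k$ for large $k$. If $\sum_{k\in I_n}b_k\to0$, then $a_k\to0$.*

*Proof.* Iterating over $I_n$ gives $a_{\min I_{n+1}}\le e^{-c}a_{\min I_n}+o(1)$, so $a_{\min I_n}\to0$. It also gives $\max_{k\in I_n}a_k\le a_{\min I_n}+o(1)$. □

## 3. Main results

Let $C\subset H$ be nonempty, closed and convex, and let $S_1,\dots,S_M:H\to H$ be nonexpansive. As in [7], the bifunction $f:H\times H\to\mathbb R$ satisfies:

- **(A1)** $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for $y\in C$.
- **(A2)** $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $H$ for $x\in H$.
- **(A3)** $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$.
- **(A4)** $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ on $H$, for some $c_1,c_2>0$.

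Put $EP(f,C)=\{x\in C:f(x,y)\ge0\ \forall y\in C\}$. We assume that
$$\Omega=EP(f,C)\cap\bigcap_{i=1}^MF(S_i)$$
is nonempty. This set is closed and convex [7, Remarks 2.4 and 3.1].

Let $A$ be a bounded linear operator with $\langle Ax,x\rangle\ge\beta\|x\|^2$, let $h$ be a $\rho$-contraction, and let $0<\gamma<\beta/\rho$. Then $G=A-\gamma h$ is Lipschitz and strongly monotone with modulus $\nu=\beta-\gamma\rho$. The point sought is the unique $p\in\Omega$ with
$$\langle Gp,x-p\rangle\ge0\qquad\forall x\in\Omega. \tag{3.1}$$
Equivalently, $p=P_\Omega(I-A+\gamma h)(p)$.

**Algorithm 3.1** (Parallel viscosity algorithm with averaging weights).

**Initialization.** Take $x_0,x_1\in H$, $\lambda_1>0$, $\mu\in[0,1)$, $\varphi,\tau\in(0,1)$ and $0<\sigma\le\eta<1/\tau$. Take $\xi_k\ge1$ and $\rho_k\ge0$ with $\sum(\xi_k-1+\rho_k)<\infty$, and $\delta_k\in(\varphi,1]$ with $\delta_k\to1$. Let $\alpha_k$ satisfy (1.1), let $0\le\epsilon_k=o(\alpha_k)$, and let $\kappa_k\in[0,1/2]$.

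**Step 1.** Choose $\theta_k\in[0,\mu]$ with $\theta_k\|x_k-x_{k-1}\|\le\epsilon_k$. Put $w_k=x_k+\theta_k(x_k-x_{k-1})$.

**Step 2.** Put $y_k=\arg\min_{y\in C}\{\eta\lambda_kf(w_k,y)+\frac12\|y-w_k\|^2\}$.

**Step 3.** Let $r_k\in\partial_2f(w_k,y_k)$ be a subgradient satisfying the optimality condition of Step 2, so that
$$C\subset T_k:=\{z:\langle w_k-\eta\lambda_kr_k-y_k,z-y_k\rangle\le0\}.$$

**Step 4.** Put $z_k=\arg\min_{y\in T_k}\{\sigma\lambda_kf(y_k,y)+\frac12\|y-w_k\|^2\}$.

**Step 5.** Let $\Gamma_k=\|w_k-y_k\|^2+\|y_k-z_k\|^2$ and $\Delta_k=f(w_k,z_k)-f(w_k,y_k)-f(y_k,z_k)$. Put
$$\lambda_{k+1}=\min\{\xi_k\lambda_k+\rho_k,\ \tau\delta_k\Gamma_k/(2\Delta_k)\},$$
omitting the second entry if $\Delta_k\le0$.

**Step 6.** For $i=1,\dots,M$, put
$$u_k^i=\alpha_k\gamma h(w_k)+(I-\alpha_kA)\big(\kappa_kz_k+(1-\kappa_k)S_iz_k\big).$$

**Step 7.** Choose $i_k\in\arg\max_i\|u_k^i-w_k\|$ and put $x_{k+1}=u_k^{i_k}$.

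The case $\kappa_k\equiv0$ contains Algorithm 3.2 of [7]. We consider two conditions on the weights.

- **(W1)** If $J_n$ are intervals with $\min J_n\to\infty$ and $\sup_n\kappa(J_n)<\infty$, then $\alpha(J_n)\to0$.
- **(W2)** If $E_n$ are finite sets with $\min E_n\to\infty$, $\sup_n\alpha(\widehat E_n)<\infty$ and $\sup_n\operatorname{cap}(E_n)<\infty$, then $\alpha(E_n)\to0$.

**Remark 3.2.** We have $\operatorname{cap}(E)\ge\kappa(E)$, with equality for intervals. Hence $\alpha_k=o(\kappa_k)$ implies (W2). Passing to subintervals of bounded $\alpha$-mass shows that (W2) implies (W1).

Throughout this section we write
$$d_k=\|w_k-y_k\|+\|y_k-z_k\|,\quad R_k=\max_i\|x_k-S_ix_k\|,\quad g_k=-\langle Gp,x_k-p\rangle.$$
The next lemma is the part of the analysis in [7] that concerns only Steps 2–5. We recall its proof.

**Lemma 3.3.** *There are $c_0>0$ and $k_0$ such that*
$$\|z_k-q\|^2\le\|w_k-q\|^2-c_0d_k^2\qquad(k\ge k_0,\ q\in EP(f,C)).$$
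*If $w_k\rightharpoonup x$ and $d_k\to0$ along a subsequence, then $x\in EP(f,C)$.*

*Proof.* By (A4), $\lambda_k\ge\min\{\lambda_1,\tau\varphi/(2\max\{c_1,c_2\})\}$. Since $\lambda_{k+1}\le\xi_k\lambda_k+\rho_k$, the sequence $\lambda_k$ has a finite positive limit. For $y\in C$, Steps 3–5 give
$$\eta\lambda_k[f(w_k,z_k)-f(w_k,y_k)]\ge\langle w_k-y_k,z_k-y_k\rangle,$$
$$\sigma\lambda_k[f(y_k,y)-f(y_k,z_k)]\ge\langle w_k-z_k,y-z_k\rangle,$$
and $\Delta_k\le\tau\delta_k\Gamma_k/(2\lambda_{k+1})$. Combining these and using $\sigma\le\eta$ yields
$$2\sigma\lambda_kf(y_k,y)\ge\|z_k-y\|^2-\|w_k-y\|^2+\Big(\frac\sigma\eta-\frac{\tau\sigma\delta_k\lambda_k}{\lambda_{k+1}}\Big)\Gamma_k.$$
The last coefficient tends to $\sigma(1/\eta-\tau)>0$. Taking $y=q$ and using (A3) proves the first claim. Along the subsequence in the second claim, $y_k\rightharpoonup x\in C$ and the right side tends to zero. Now apply (A1). □

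**Lemma 3.4.** *The sequence $\{x_k\}$ is bounded. There are $c,K>0$ such that, for all sufficiently large $j$ and all $k\ge j$,*
$$\|x_{k+1}-p\|^2\le(1-2\nu\alpha_k)\|x_k-p\|^2+2\alpha_kg_{k+1}-c(d_k^2+\kappa_kR_k^2)+o(\alpha_k), \tag{3.2}$$
$$\|x_{k+1}-x_j\|\le(k-j+1)R_j+\sum_{l=j}^k(d_l+K\alpha_l), \tag{3.3}$$
$$\operatorname{dist}(x_{k+1},\Omega)\le\operatorname{dist}(x_k,\Omega)+K\alpha_k. \tag{3.4}$$

*Proof.* Put $U_k=\kappa_kI+(1-\kappa_k)S_{i_k}$, $v_k=U_kz_k$ and $s_k=\|z_k-S_{i_k}z_k\|$. Lemma 3.3 and $\kappa_k\le1/2$ give
$$\|v_k-p\|^2\le\|w_k-p\|^2-c_0d_k^2-\tfrac12\kappa_ks_k^2. \tag{3.5}$$
For large $k$,
$$\|I-\alpha_kA\|\le(1-2\beta\alpha_k+\|A\|^2\alpha_k^2)^{1/2}\le1-(\beta-\nu/2)\alpha_k.$$
Therefore
$$\|x_{k+1}-p\|\le(1-\nu\alpha_k/2)\|x_k-p\|+\alpha_k\|Gp\|+\epsilon_k.$$
This proves boundedness, and hence $\|x_{k+1}-v_k\|=O(\alpha_k)$.

Expanding $x_{k+1}=v_k-\alpha_k(Av_k-\gamma h(w_k))$ and using $\|v_k-p\|\le\|w_k-p\|$, we obtain
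$$\|x_{k+1}-p\|^2\le(1-2\beta\alpha_k)\|v_k-p\|^2+2\gamma\rho\alpha_k\|w_k-p\|^2+2\alpha_kg_{k+1}+O(\alpha_k^2). \tag{3.6}$$
Next, $u_k^i-w_k$ differs from $(1-\kappa_k)(I-\alpha_kA)(S_iz_k-z_k)$ by a vector of norm at most $d_k+O(\alpha_k)$. Once $\alpha_k\|A\|\le1/3$, Step 7 therefore gives
$$\max_i\|S_iz_k-z_k\|\le2s_k+6d_k+O(\alpha_k).$$
Since $\|z_k-x_k\|\le d_k+\epsilon_k$, it follows that $R_k\le2s_k+8d_k+O(\alpha_k)$. Together with (3.5), (3.6) and $\|w_k-x_k\|=o(\alpha_k)$, this proves (3.2).

Each $U_l$ is nonexpansive and moves $x_j$ by at most $R_j$. Thus
$$\|x_{l+1}-x_j\|\le\|z_l-x_j\|+R_j+O(\alpha_l)\le\|x_l-x_j\|+R_j+d_l+K\alpha_l.$$
Summing proves (3.3). Finally, (3.4) follows from $\|v_k-q\|\le\|w_k-q\|$ for $q\in\Omega$. □

**Theorem 3.5.** *Under the assumptions of this section, Algorithm 3.1 converges strongly to $p$ in each of the following cases:*

(i) *(W2) holds;*

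(ii) *(W1) holds and $H$ is finite-dimensional.*

*Proof.* Summing (3.2) gives a constant $K_0$ such that
$$\sum_{k\in J}(d_k^2+\kappa_kR_k^2)\le K_0 \tag{3.7}$$
for every sufficiently late interval $J$ with $\alpha(J)\le2$. Lemmas 2.2 and 3.3 give the following property:

(∗) Along any subsequence with $R_j+d_j\to0$, all weak cluster points of $x_j$ lie in $\Omega$.

Fix $\omega>0$ and let $E_n=\{k\in I_n:g_{k+1}>\omega\}$. Then
$$\sum_{k\in I_n}\alpha_kg_{k+1}^+\le2\omega+\alpha(E_n)\sup_k|g_k|.$$
By (3.2) and Lemma 2.4, it suffices to prove $\alpha(E_n)\to0$ for each $\omega>0$. We may assume $Gp\ne0$ and ignore empty sets $E_n$.

**Case (i).** By (∗) and (3.1), there is $\omega_1>0$ such that $R_j+d_j<\omega_1$ implies $g_j\le\omega/2$ for large $j$. Decrease $\omega_1$ so that $\omega_1\le\omega/(2\|Gp\|)$.

Let $n$ be large, $j\in\widehat E_n$ and $k=j^{E_n}$. Since $g_{k+1}>\omega$, either $R_j+d_j\ge\omega_1$ or $\|x_{k+1}-x_j\|\ge\omega_1$. In both cases the right side of (3.3) is at least $\omega_1$, so
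$$\frac{\omega_1}{k-j+1}\le R_j+\frac1{k-j+1}\sum_{l=j}^k(d_l+K\alpha_l).$$
Square, multiply by $\kappa_j\le1/2$, and sum over $j$. The indices $j$ with a given value of $k$ form an interval ending at $k$, and these intervals are disjoint. Applying Lemma 2.3 backwards on each of them gives
$$\omega_1^2\operatorname{cap}(E_n)\le2\sum_{j\in I_n}\kappa_jR_j^2+4\sum_{l\in I_n}(d_l+K\alpha_l)^2.$$
The right side is bounded by (3.7). Since $\alpha(\widehat E_n)\le2$, condition (W2) yields $\alpha(E_n)\to0$.

**Case (ii).** Let $\omega_2>0$. By (∗) and compactness, there is $\omega_3>0$ such that $R_j+d_j<\omega_3$ implies $\operatorname{dist}(x_j,\Omega)\le\omega_2$ for large $j$. Fix $N>2K_0/\omega_3^2$.

Conditions (W1) and (1.1) imply $\sum\kappa_k=\infty$. For large $k$, let $J_k$ be the shortest interval ending at $k$ with $\kappa(J_k)\ge N$. Then $\min J_k\to\infty$ and $\kappa(J_k)\le N+1$, so $\alpha(J_k)\to0$.

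By (3.7), some $j\in J_k$ has $(R_j+d_j)^2\le2K_0/N<\omega_3^2$. Now (3.4) gives $\operatorname{dist}(x_k,\Omega)\le\omega_2+K\alpha(J_k)$. Hence $\operatorname{dist}(x_k,\Omega)\to0$. By (3.1), $g_k\le\|Gp\|\operatorname{dist}(x_k,\Omega)$, so $E_n$ is eventually empty. □

## 4. Examples and sharp thresholds

In the examples, $f=0$, $C=H$, $A=I$, $\gamma=1$, and $h$ is a constant $u$. The assumptions of Section 3 on these data hold, $z_k=w_k$, and
$$u_k^i=\alpha_ku+(1-\alpha_k)\big(\kappa_kw_k+(1-\kappa_k)S_iw_k\big). \tag{4.1}$$

**Theorem 4.1.** *On $\mathbb R^2$, let $S_ix=\|x\|e_i$ for $i=1,2$, and let $u=e_1+e_2$. These mappings are nonexpansive and $\Omega=\{0\}$. If (W1) fails, then $x_k\not\to0$ for all starting points, all admissible inertial parameters, and every choice of indices $i_k$, whether or not it obeys Step 7. If $\kappa_k\equiv0$, then $\liminf\|x_k\|\ge1$.*

*Proof.* The norm is $1$-Lipschitz, and $F(S_i)$ is the ray through $e_i$. This proves the first claim. Taking the inner product of $x_{k+1}$ with $e_{i_k}$ gives
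$$\|x_{k+1}\|\ge(1-\alpha_k)(1-2\kappa_k)\|x_k\|+\alpha_k-\epsilon_k. \tag{4.2}$$
If $\kappa_k\equiv0$, apply Lemma 2.4 to $(1-\|x_k\|)^+$.

If (W1) fails, there are arbitrarily late intervals with $\kappa$-mass at most $N$ and $\alpha$-mass at least $\omega>0$. Scan such an interval from the left, deleting an index whenever the $\kappa$-sum since the previous deletion exceeds $1/8$. At most $8N$ indices are deleted, and each remaining interval has $\kappa$-mass at most $1/8$.

Since $\alpha_k\to0$, shortening one of these intervals if necessary gives arbitrarily late intervals $J$ with
$$\kappa(J)\le1/8,\qquad\omega'\le\alpha(J)\le1/4,$$
where $\omega'>0$ is fixed. The product over $J$ of the factors in (4.2) is at least $1/2$. Once $\epsilon_k\le\alpha_k/2$, we get $\|x_{1+\max J}\|\ge\omega'/4$. □

Thus Theorem 3.5 of [7] fails for every admissible choice of its step parameters. Moreover, (W1) is necessary and sufficient for convergence on all finite-dimensional problems.

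The next lemma ensures that the infinite-dimensional example does not depend on how ties are broken.

**Lemma 4.2.** *Let $\theta_k\equiv0$, and let $x_k$ be generated by (4.1) with prescribed indices $i_k$ that obey Step 7 for all large $k$. There are nonexpansive mappings $Q_i:\mathbb R\to\mathbb R$ with $F(Q_i)=\{0\}$, and $q_1>0$, with the following property. For the mappings $S_i\times Q_i$, anchor $(u,0)$ and starting point $(x_1,q_1)$, the unique maximizing index at every step $k$ is $i_k$.*

*Proof.* Put $q_{k+1}=\frac12(1-\alpha_k)(1+\kappa_k)q_k$, so that $0<q_{k+1}\le\frac34q_k$. Define
$$Q_i(q_k)=\begin{cases}q_k/2,&i=i_k,\\5q_k/8,&i\ne i_k.\end{cases}$$
Interpolate linearly, put $Q_i=0$ on $(-\infty,0]$, and let $Q_i$ be constant on $[q_1,\infty)$. Since $q_k/8\le(q_k-q_{k+1})/2$, all slopes lie in $[0,1]$. The only fixed point is $0$.

At $q_k$, the scalar candidate with index $i_k$ equals $q_{k+1}$ and is strictly farthest. Its advantage in squared distance is proportional to $q_1^2$. Squared distances add in the product, so a large $q_1$ also settles the finitely many exceptional steps. □

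Call a step *averaged* if $\kappa_k=1/2$ and *plain* if $\kappa_k=0$. A *schedule* divides time into cycles. Cycle $j$ begins at $k_j$ and consists of $B_j\ge1$ averaged steps followed by $L_j\ge1$ plain steps. Thus $k_1=1$ and $k_{j+1}=k_j+B_j+L_j$.

**Theorem 4.3.** *Suppose that a schedule satisfies $L_{j+1}\asymp L_j$, that $\alpha_k\asymp\alpha_{k_j}$ uniformly for $k_j\le k\le k_{j+1}$, and that*
$$\alpha_{k_j}L_j\to0,\qquad B_j=O(L_j),\qquad B_j=O(\alpha_{k_j}L_j^3). \tag{4.3}$$
*Then there are three nonexpansive mappings on $\ell^2$ with $\Omega=\{0\}$, an anchor and a starting point for which Algorithm 3.1, with $\theta_k\equiv0$, has a unique maximizer at every step and satisfies $\liminf\|x_k\|>0$. The sequence does not even converge weakly.*

*Proof.* The orbit will gain norm from the anchor during plain steps. It will spend the averaged steps near points whose residual is of order $1/L_j$.

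**Step 1: the mappings.** Let $H_0$ be the real Hilbert space of square-summable triples
$$x=\big((a_n)_{n\ge0};(b_n)_{n\ge2};(\zeta_n)_{n\ge2}\big),\qquad a_n,b_n\in\mathbb R,\quad\zeta_n\in\mathbb C.$$
Let $e_n$ and $e_n'$ be the unit vectors of the coordinates $a_n$ and $b_n$, and let $\Pi_n$ be the plane of $\zeta_n$. Take $u=e_0$ and put
$$t_n=\frac{\pi}{12n},\qquad\Phi_n(re^{\mathrm i\psi})=re^{\mathrm i\min\{|\psi|+t_n,\pi\}}\quad(r\ge0,\ |\psi|\le\pi).$$
With $D(\zeta)=\big(\sum_n\operatorname{dist}(\zeta_n,\mathbb R_+)^2\big)^{1/2}$, define
$$\begin{aligned}
S_1x&=\big((0,0,0,a_2,a_3,\dots);\ 0;\ (\Phi_n\zeta_n)_n\big),\\
S_2x&=\big(0;\ (a_n)_{n\ge2};\ (\overline{\Phi_n\zeta_n})_n\big),\\
S_3x&=\Big((D(\zeta),a_0,a_1,0,\dots);\ 0;\ \big(\sqrt{b_n^2+((\operatorname{Re}\zeta_n)^+)^2}\,\big)_n\Big).
\end{aligned}$$

Each $\Phi_n$ preserves moduli and does not increase angular distances. Hence $S_1$ and $S_2$ are nonexpansive. The map $\zeta\mapsto((\operatorname{Re}\zeta)^+,\operatorname{dist}(\zeta,\mathbb R_+))$ is nonexpansive because projection onto $\mathbb R_+$ is firmly nonexpansive. Replacing disjoint groups of coordinates by their norms is also nonexpansive. Hence so is $S_3$.

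If $S_1x=x$, then $a=0$, $b=0$ and every $\zeta_n\in-\mathbb R_+$. If also $S_3x=x$, then every $\zeta_n\in\mathbb R_+$. Thus $\Omega=\{0\}$.

**Step 2: allowed moves.** On the coordinate vectors we have the following displacements, and we allow exactly the maximizing moves.

| $v$ | $\Vert S_1v-v\Vert$ | $\Vert S_2v-v\Vert$ | $\Vert S_3v-v\Vert$ | Allowed moves |
|---|---|---|---|---|
| $e_0,\ e_1$ | $1$ | $1$ | $\sqrt2$ | $S_3$, to $e_1,\ e_2$ respectively |
| $e_n,\ n\ge2$ | $\sqrt2$ | $\sqrt2$ | $1$ | $S_1$, to $e_{n+1}$; or $S_2$, to $e_n'$ |
| $e_n'$ | $1$ | $1$ | $\sqrt2$ | $S_3$, to angle $0$ in $\Pi_n$ |

Now let $v=e^{\mathrm i\psi}\in\Pi_n$, where $\psi$ is a multiple of $t_n/2$ and $|\psi|\le5\pi/6+t_n$. For $\psi\ne0$, one of $S_1,S_2$ sends $v$ across the real axis; call it the *crossing map*. The displacements under the crossing map, the other of these two maps, and $S_3$ are respectively
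$$2\sin(|\psi|+t_n/2),\qquad2\sin(t_n/2),\qquad\sqrt2\sin\min\{|\psi|,\pi/2\}.$$
These values also hold at $\psi=0$. We allow:

- $S_1$ or $S_2$, if $\psi=0$;
- the crossing map, if $0<|\psi|<\pi/2$;
- the crossing map or $S_3$, if $\pi/2\le|\psi|<5\pi/6$;
- $S_3$, if $|\psi|\ge5\pi/6$.

Every other move falls short of the largest displacement by at least $t_n/2$. In the second case this follows from $t_n\le|\psi|+t_n/2\le\pi/2$, together with
$$2\sin t_n-2\sin(t_n/2)\ge t_n/2,\qquad(2-\sqrt2)\sin t_n\ge t_n/2.$$
The other cases are immediate.

An allowed averaged step from angle $0$ or $\pm t_n/2$ leads to angle $\pm t_n/2$ and multiplies the norm by at least $\cos t_n$. A plain step with $S_1$ or $S_2$ increases $|\psi|$ by $t_n$. Also, $S_3v=e_0$ when $|\psi|\ge\pi/2$. Hence allowed plain steps lead from angle $0$ or $\pm t_n/2$ to $e_0$ in at most $10n+1$ steps. In particular, a loop
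$$e_2\to e_2'\to\Pi_2\to e_0\to e_1\to e_2 \tag{4.4}$$
takes at most $25$ steps.

**Step 3: the itinerary.** By (4.3), $L_j\to\infty$. Put $N_j=\lfloor\min\{L_{j-1},L_j\}/50\rfloor$, and consider only large $j$. Suppose that the direction $v_k$ of the orbit at time $k_j$ has angle $0$ in $\Pi_{n_j}$, where $N_j-25<n_j\le N_j$.

It stays at angles $\pm t_{n_j}/2$ during the averaged steps. It then reaches $e_0$ within $L_j/5+1$ plain steps and moves on to $e_2$. Whenever it is at $e_2$ at a time $k$ with $k_{j+1}-k>N_{j+1}$, perform a loop (4.4).

At the first visit to $e_2$ with $k_{j+1}-k\le N_{j+1}$, set $n_{j+1}=k_{j+1}-k$. Apply $S_1$ exactly $n_{j+1}-2$ times, then $S_2$, then $S_3$. At time $k_{j+1}$ the direction has angle $0$ in $\Pi_{n_{j+1}}$, and $N_{j+1}-25<n_{j+1}\le N_{j+1}$.

This itinerary makes choices only at the vectors $e_n$, $n\ge2$, and works whichever allowed moves occur in the planes. It arrives at $e_0$ at least $L_j/50$ times in cycle $j$.

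**Step 4: the effect of the anchor.** The mappings are positively homogeneous and linear in the separate variable $a$. Along the itinerary we can therefore write $x_k=m_kv_k+s_k$, where
$$m_{k+1}=(1-\alpha_k)\chi_km_k+\alpha_k\mathbf 1_{\{v_{k+1}=e_0\}},$$
$$s_{k+1}=(1-\alpha_k)\big(\kappa_ks_k+(1-\kappa_k)S_{i_k}s_k\big)+\alpha_k\mathbf 1_{\{v_{k+1}\ne e_0\}}e_0.$$
Here $\chi_k=1$ at plain steps, and $\cos t_{n_j}\le\chi_k\le1$ at the averaged steps of cycle $j$.

Let $\bar\alpha_j$ be the maximum of $\alpha_k$ over cycles $j-1$ and $j$. Throughout cycle $j$,
$$\|s_k\|\le2\bar\alpha_j,\qquad s_k\in\operatorname{span}\{e_0,e_1\}\ \text{ unless }v_k=e_1. \tag{4.5}$$
Indeed, $S_1$ and $S_2$ annihilate this span. A plain step with either leaves $s_{k+1}=\alpha_ke_0$, while an averaged step gives $\|s_{k+1}\|\le\|s_k\|/2+\alpha_k$.

The map $S_3$ is used either once, from $e_n'$, or three times in succession, from a plane to $e_2$. Both sequences begin just after a plain step with $S_1$ or $S_2$. In the first, the resulting remainder is supported on $\{e_0,e_1\}$. In the second, its successive supports are $\{e_1\}$, $\{e_0,e_2\}$ and $\{e_0,e_1\}$. Each coefficient lies in $[0,\bar\alpha_j]$, which proves (4.5).

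Put $\Lambda_j=\alpha_{k_j}L_j$. Since $t_{n_j}\asymp1/L_j$, the hypotheses give
$$\prod_{k=k_j}^{k_{j+1}-1}(1-\alpha_k)\chi_k\ge1-\sum_{k=k_j}^{k_{j+1}-1}\alpha_k-\tfrac12B_jt_{n_j}^2\ge1-K_1\Lambda_j.$$
For large $j$ this is at least $1/2$. Counting the arrivals at $e_0$ now gives
$$m_{k_{j+1}}\ge(1-K_1\Lambda_j)m_{k_j}+K_2\Lambda_j.$$
The constants $K_1,K_2>0$ depend only on $\{\alpha_k\}$ and the schedule. Put $m_*=\min\{1/2,K_2/K_1\}$. If $m_{k_j}\ge m_*$, then $m_k\ge m_*/2$ as long as the itinerary is followed in cycle $j$, and $m_{k_{j+1}}\ge m_*$ on its completion.

**Step 5: the itinerary obeys the selection rule.** The unit ball is invariant under (4.1). If $\|x_k\|\le1$, nonexpansiveness and (4.5) give
$$\Big|\,\|u_k^i-x_k\|-(1-\kappa_k)m_k\|S_iv_k-v_k\|\,\Big|\le2\alpha_k+2\|s_k\|\le6\bar\alpha_j.$$
Since $\bar\alpha_jL_j\to0$, we have $m_*t_{n_j}/8>12\bar\alpha_j$ for large $j$. By the margins in Step 2, every farthest candidate then corresponds to an allowed move.

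At $v_k=e_n$, $n\ge2$, (4.5) gives $S_1x_k=m_ke_{n+1}$ and $S_2x_k=m_ke_n'$. These vectors have equal norms and are orthogonal to both $x_k$ and $u$. The two candidates are exactly tied, so either may be chosen. By induction, the itinerary can be followed forever under the selection rule once it has been started in a sufficiently late cycle $J$.

**Step 6: initialization.** Fix such a $J$. Place $x_1$ on the negative real axis of $\Pi_2$, which $S_1$ fixes. Prescribe $S_1$ until $N_J+3$ steps remain before $k_J$. Then prescribe $S_3$ three times, $S_1$ exactly $N_J-2$ times, $S_2$ and $S_3$.

These last steps, and the one preceding them, are plain. Hence $v_{k_J}$ has angle $0$ in $\Pi_{N_J}$ and (4.5) holds at $k_J$. Choose $\|x_1\|$ so that $m_{k_J}=1/2$. Then $\|x_{k_J}\|\le1$, and the induction starts.

We obtain $\liminf\|x_k\|\ge m_*/2$. Moreover, $\langle x_k,e_0\rangle\ge m_*/2$ at the later arrivals at $e_0$, while $\langle x_{k_j},e_0\rangle\to0$. So there is no weak limit. Finally, Lemma 4.2 makes every chosen index the unique maximizer in $H_0\times\mathbb R\cong\ell^2$. □

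Say that a schedule is *convergent* for a class of spaces if Algorithm 3.1 converges strongly to $p$ for all problems of Section 3 in those spaces, all starting points and all admissible remaining parameters.

**Corollary 4.4.** *Let $\alpha_k\asymp k^{-a}$, $B_j\asymp k_j^b$ and $L_j\asymp k_j^l$, where $0<a\le1$ and $0\le b,l\le1$.*

(i) *The schedule is convergent for finite-dimensional spaces if and only if $l<a$.*

(ii) *It is convergent for Hilbert spaces if and only if (W2) holds, and this happens exactly when*
$$l<a\qquad\text{and}\qquad l<\max\Big\{b,\frac{a+b}{3}\Big\}. \tag{4.6}$$

*Proof.* Let $P_j$ be the set of plain steps in cycle $j$. An interval of bounded $\kappa$-mass contains boundedly many averaged steps and meets boundedly many sets $P_j$. Thus, for any schedule, (W1) is equivalent to $\alpha(P_j)\to0$. Here $\alpha(P_j)\asymp k_j^{l-a}$, so Theorems 3.5 and 4.1 prove (i).

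Assume (4.6), and let $E_n$ be as in (W2). Since $\kappa(E_n)\le\operatorname{cap}(E_n)$, the set $E_n$ contains boundedly many averaged steps, whose $\alpha$-mass tends to zero. It remains to treat the plain steps.

If $l<b$, then $\alpha(P_j)$ is a vanishing fraction of the $\alpha$-mass of cycle $j$. The complete cycles in $\widehat E_n$ have bounded total mass, and at most two further cycles meet $\widehat E_n$. Since also $\alpha(P_j)\to0$, we get $\alpha(E_n)\to0$.

If $l\ge b$, then $3l<a+b$, and therefore
$$\alpha(P_j)=o\Big(\frac{B_j}{(B_j+L_j)^2}\Big). \tag{4.7}$$
For every $P_j$ that meets $E_n$, except possibly the first, the averaged steps of cycle $j$ contribute at least $B_j/(2(B_j+L_j)^2)$ to $\operatorname{cap}(E_n)$. Hence $\alpha(E_n)\le o(1)(1+\operatorname{cap}(E_n))\to0$. Thus (4.6) implies (W2), which implies convergence by Theorem 3.5.

If (4.6) fails, then either $l\ge a$, or $b\le l<a$ and $3l\ge a+b$. Theorem 4.1 applies in the first case and Theorem 4.3 in the second. □

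**Example 4.5.** Take $\alpha_k=1/(k+1)$, as in the experiments of [7], and $B_j=1$. The argument from (4.7) to (W2) holds for any schedule. Consequently:

- in finite dimensions, the schedule is convergent exactly when $L_j=o(k_j)$;
- in Hilbert spaces, it is convergent whenever $L_j=o(k_j^{1/3})$;
- in $\ell^2$, it is not convergent when $L_j=\lceil ck_j^{1/3}\rceil$, however small $c>0$ is.

If instead $B_j=L_j$, so that half of each cycle is averaged, then $L_j=o(k_j^{1/2})$ suffices in Hilbert spaces and $L_j\asymp k_j^{1/2}$ does not.

## 5. Conclusions

The farthest-candidate viscosity algorithm of [7] needs averaging, but much less than the usual assumption of weights bounded away from zero provides. For weights in $[0,1/2]$, condition (W1) is the exact requirement in finite dimensions. In infinite dimensions, an orbit can spend every averaged step at an almost fixed point far from the solution set. Condition (W2) excludes this behavior and is exact for the power-law schedules of Corollary 4.4. We have not determined whether (W2) is necessary for arbitrary irregular weights, or whether two mappings suffice in Theorem 4.3.
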